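# Which Radial Kernels Can Learn With Selected Features?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Learning with selected features (LSF) runs unpenalized least squares on a few translates of one wide radial kernel Φ. It has been claimed to be almost minimax optimal whenever the link function of Φ is smooth and has no vanishing derivative at the origin. This article shows that the claim is false and determines the learning rate of LSF for every analytic link function. With random centers, LSF is minimax optimal if and only if the formal series $\sum_k\Delta^k\Phi(0)z^{-k-1}$ is neither rational nor a Liouville series. The proof identifies the flat limit of every analytic radial kernel, with no nondegeneracy hypothesis. We also show that translating all centers by one vector removes the Liouville obstruction. This gives a zero–one law: a radial function that is analytic away from the origin either solves an equation $p(\Delta)\Phi=0$, or attains the minimax rate for every smoothness and every input distribution.**

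***Index Terms*—Flat limit, Hankel determinants, learning theory, radial kernels, selected features, uniqueness set.**

## I. Introduction

Kernel methods become expensive on large samples, and a standard remedy is to work with a small number of kernel centers. The number of centers then acts as a regularization parameter [2]. Lin, Fang, and Chang [1] proposed to rely on this effect alone and to drop the penalty. Given a link function $\phi$, a parameter $\delta>0$, and centers $\Theta=\{\theta_1,\dots,\theta_n\}\subset\mathbb R^d$, put

$$\mathcal H_{\Theta,\delta}:=\operatorname{span}\{\phi(\delta\|\cdot-\theta_i\|^2):1\le i\le n\}.$$

For a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, their method, learning with selected features (LSF), returns

$$f_{\mathbf z,\Theta,\delta}:=\arg\min_{f\in\mathcal H_{\Theta,\delta}}\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2. \tag{1}$$

Ties are resolved by the pseudoinverse.

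Without a penalty, everything depends on the features, so the central question is which kernels make (1) work. The answer proposed in [1] is that $\phi$ should be smooth with $\phi^{(k)}(0)\neq0$ for all $k$. For generic centers and all sufficiently small $\delta$, the minimax rate is then asserted up to a logarithm.

This condition is not sufficient. The link $\phi(t)=\cosh\sqrt t$ is positive and entire, and all its derivatives at zero are positive. But for $d=1$, every feature is a combination of $e^{\sqrt\delta x}$ and $e^{-\sqrt\delta x}$, however many centers are used. Hence [1, Ths. 2 and 4] cannot hold as stated. The correct condition must be delicate: we shall see that this link fails in every odd dimension and is minimax optimal in every even dimension.

This article finds the correct condition. Write $\Phi(x):=\phi(\|x\|^2)$, and call $\ell$ *normal* if the $\ell\times\ell$ Hankel matrix of the numbers $\Delta^k\Phi(0)$ is nonsingular. The contributions are threefold.

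1. We identify the polynomials spanned by the features as $\delta\to0$, for every analytic link.
2. We prove that the learning rate on $r$-smooth functions is the minimum of $(\ell+1)^{-2r}+\ell^d/m$ over normal $\ell$. The upper and lower bounds match up to constants whenever this minimum is at most $1/\log m$. A necessary and sufficient condition for minimax optimality follows.
3. We prove that a common shift of the centers makes every analytic radial kernel minimax optimal, except for the solutions of equations $p(\Delta)\Phi=0$, which no shift can help. This result needs no smoothness at the origin.

Section II describes the limiting features. Section III states the learning rates. Section IV discusses related work, Section V gives examples, and Section VI concludes. The main proofs are in the appendices.

## II. Features Selected by a Flat Kernel

Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb B$, and $\|\cdot\|_2$ for the $L^2$ norm under the uniform probability on $\mathbb B$. Let $\mathcal P_s$ be the polynomials of degree at most $s$, and $\mathbb H_j$ the homogeneous harmonic polynomials of degree $j$.

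A finite set $\Theta$ is a *uniqueness set* for a space $V$ if the restriction map $V\to\mathbb R^\Theta$ is injective. We say that $V$ *interpolates on* $\Theta$ if this map is surjective. For a fixed finite-dimensional space of polynomials, the map has maximal rank for almost every $\Theta$.

Throughout, $\phi\not\equiv0$. Except in Theorem 3, $\phi$ is analytic at $0$.

*Definition 1:* The *moments* of $\phi$ in dimension $d$ are

$$\mu_k:=\Delta^k\Phi(0)=4^k(d/2)_k\,\phi^{(k)}(0),\qquad k\ge0, \tag{2}$$

where $(\cdot)_k$ is the rising factorial. An integer $\ell$ is *normal* if $\ell=0$ or $\det(\mu_{a+a'})_{0\le a,a'<\ell}\ne0$. The normal indices form the set $\mathcal N_\phi=\{0=\ell_0<\ell_1<\cdots\}$. We call $\phi$ *degenerate* if $p(\Delta)\Phi=0$ for some nonzero polynomial $p$.

*Definition 2:* The *linear complexity* of a string $\nu_0,\dots,\nu_t$ is the least $L\ge0$ for which there are numbers $p_0,\dots,p_{L-1}$ with

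$$\nu_{k+L}+p_{L-1}\nu_{k+L-1}+\dots+p_0\nu_k=0,\qquad 0\le k\le t-L.$$

Let $L_j(w)$ be the linear complexity of $\mu_j,\dots,\mu_w$. Put $L(w):=L_0(w)$, $L(-1):=0$, and

$$V_w:=\bigoplus_{j=0}^{w}\ \bigoplus_{0\le a<L_j(w)}\|x\|^{2a}\,\mathbb H_j. \tag{3}$$

A recurrence for the whole string is also one for its tail. A recurrence of order $L$ for $\mu_j,\dots,\mu_w$ is one of order $L+j$ for the whole string. Thus $L_j(w)\le L(w)\le j+L_j(w)$. Since also $L_j(w)\le w-j+1$, we get

$$\mathcal P_{L(w)-1}\subseteq V_w\subseteq\mathcal P_{2w}. \tag{4}$$

By Lemma 2 in Appendix A, $L(w)$ is a step function that jumps from $\ell_i$ to $\ell_{i+1}$ at $w=\ell_i+\ell_{i+1}-1$. The same lemma shows that $\mathcal N_\phi$ is finite exactly when $\phi$ is degenerate. The following theorem is proved in Appendix B.

*Theorem 1:* Let $w\ge0$ and $\Theta=\{\theta_1,\dots,\theta_n\}\subset\mathbb B$.

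1. If $\Theta$ is a uniqueness set for $V_w$, then every $g\in V_w$ is a uniform limit of functions $g_\delta\in\mathcal H_{\Theta,\delta}$ as $\delta\to0$.
2. If $V_w$ interpolates on $\Theta$, then the $n$ features are linearly independent for small $\delta$. Every $L^2$-bounded sequence $g_\delta\in\mathcal H_{\Theta,\delta}$ with $\delta\to0$ has a subsequence converging uniformly to some $g\in V_w$. Moreover, for some $\lambda\in\mathbb R^n$,

$$g=g_0+\sum_{i=1}^n\lambda_i\|\cdot-\theta_i\|^{2w},\qquad \Delta^{L(w-1)}g_0=0. \tag{5}$$

For generic centers with $\dim V_{w-1}\le n\le\dim V_w$, the limiting hypothesis space therefore lies between $V_{w-1}$ and $V_w$. Three special cases are familiar.

- For the Gaussian link, $L_j(w)=\lfloor(w-j)/2\rfloor+1$, and $V_w=\mathcal P_w$.
- For the Bessel link, $\mu_k=(-1)^k$, and $V_w$ contains only harmonic polynomials.
- For $\phi(t)=t^w$, we have $L_j(w)=w-j+1$, and $V_w$ is Maiorov's space $\mathcal Q^d_{2w}$ [3], on which the analysis in [1] rests.

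We study LSF with one additional parameter, an offset $b$. The method of [1] is the case $b=0$.

**Algorithm 1** LSF With an Offset

**Input:** A sample $\mathbf z$, a link $\phi$, an integer $s\ge1$, a small $\delta>0$, and $b\ge0$.

**Step 1:** Independently of $\mathbf z$, choose a uniqueness set $\Theta\subset\mathbb B$ for $\mathcal P_{4s}$ with $\dim\mathcal P_{4s}$ points. Uniform random points work almost surely.

**Step 2:** Form $\Theta^b:=\Theta-b\,\delta^{-1/2}e_1$, where $e_1$ is the first coordinate vector.

**Output:** $f_{\mathbf z,\Theta^b,\delta}$.

## III. Theoretical Behaviors

The sample is drawn independently from a distribution $\rho$ on $\mathbb B\times[-M,M]$. Its input marginal is $\rho_X$, its regression function is $f_\rho$, and $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$. For $r=u+v$ with $u\in\mathbb N_0$ and $0<v\le1$, let $\mathrm{Lip}^{(r,c_0)}$ consist of the functions whose derivatives of order $u$ are $v$-Hölder with constant $c_0$.

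*Assumption 1:* $f_\rho\in\mathrm{Lip}^{(r,c_0)}$ and $\|f_\rho\|_\infty\le M$.

Let $\pi_M$ denote clipping to $[-M,M]$. The worst-case error is

$$\mathcal E(m,\Theta,\delta):=\sup_\rho E\|\pi_Mf_{\mathbf z,\Theta,\delta}-f_\rho\|_\rho^2,$$

where $\rho$ ranges over all distributions satisfying Assumption 1. The minimax rate for this class is $m^{-2r/(2r+d)}$ [4]. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,r,c_0,M$.

Define

$$R_\phi(m):=\min_{\ell\in\mathcal N_\phi}\Big\{(\ell+1)^{-2r}+\frac{\ell^d}{m}\Big\}.$$

Our main result is the following. All results of this section are proved in Appendix C.

*Theorem 2:* Let $\theta_1,\theta_2,\dots$ be independent and uniform on $\mathbb B$, and let $\Theta_n$ be the first $n$ of them. Almost surely, there is $c_*>0$ such that, for every link $\phi$ analytic at $0$ and every $m\ge2$,

$$\begin{aligned}c_*\min\Big\{R_\phi(m),\frac1{\log m}\Big\}&\le\inf_n\liminf_{\delta\to0}\mathcal E(m,\Theta_n,\delta)\\&\le\inf_n\limsup_{\delta\to0}\mathcal E(m,\Theta_n,\delta)\le CR_\phi(m).\end{aligned} \tag{6}$$

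The upper bound needs no randomness. If $\ell\in\mathcal N_\phi$ and $\Theta\subset\mathbb B$ is any uniqueness set for $\mathcal P_{4\ell}$, then for all small $\delta$,

$$\mathcal E(m,\Theta,\delta)\le C\big((\ell+1)^{-2r}+|\Theta|/m\big). \tag{7}$$

Thus LSF has the usual tradeoff between bias and variance, but it can work only at the resolutions in $\mathcal N_\phi$. Inside a long gap of $\mathcal N_\phi$, additional centers do not reduce the order of the bias.

*Corollary 1:* The two middle quantities in (6) are $\mathcal O(m^{-2r/(2r+d)})$ if and only if

$$\mathcal N_\phi\text{ is infinite and }\sup_{i\ge1}\ell_{i+1}/\ell_i<\infty. \tag{8}$$

Condition (8) is equivalent to $\liminf_{w\to\infty}L(w)/w>0$.

The criterion does not involve $r$, and it has a Diophantine meaning. The $\ell_i$ are the degrees of the denominators in the continued fraction of the formal series $\sum_k\mu_kz^{-k-1}$. The series is rational when $\mathcal N_\phi$ is finite. Otherwise, its irrationality exponent is $1+\limsup\ell_{i+1}/\ell_i$, and it is called a *Liouville series* when this exponent is infinite. So (8) excludes exactly the rational and the Liouville series.

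The criterion can be checked for broad classes of links.

*Corollary 2:* Condition (8) holds in each of the following cases.

1. For some $j\ge0$ and $\zeta\in\{1,\sqrt{-1}\}$, we have $\phi^{(j)}(t)=\pm\int_{\mathbb R}e^{\zeta ts}d\sigma(s)$ near $0$, where $\sigma$ is a positive measure not concentrated at $0$.
2. $\Phi$ is positive definite on $\mathbb R^d$, and $\phi$ is not degenerate.
3. $\phi$ solves a nonzero linear differential equation with polynomial coefficients and is not degenerate.

The first case contains the Gaussian, multiquadric, inverse multiquadric, and logistic links in every dimension. The practical recommendations of [1] are therefore valid, and their rate holds without a logarithm.

Our last result shows that an offset removes the Liouville obstruction.

*Theorem 3:* Let $\phi$ be real-analytic on $(0,\infty)$, with no condition at $0$. Exactly one of the following holds.

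1. There is a nonzero polynomial $p$ with $p(\Delta)\Phi=0$ on $\mathbb R^d\setminus\{0\}$. In this case there is $c_\phi>0$ such that, for all $m\ge2$, all $\delta>0$, and all finite $\Theta\subset\mathbb R^d\setminus\mathbb B$,
$$\mathcal E(m,\Theta,\delta)\ge c_\phi/\log m.$$
Moreover, some function satisfying Assumption 1 has $L^2$ distance at least $c_\phi$ from $\mathcal H_{\Theta,\delta}$. If $\phi$ is also analytic at $0$, the centers may lie anywhere.
2. For all $b>0$ outside a countable set depending only on $\phi$ and $d$, and for every $r>0$, Algorithm 1 with $s=\lceil m^{1/(2r+d)}\rceil$ and all sufficiently small $\delta$ satisfies
$$\mathcal E(m,\Theta^b,\delta)\le Cm^{-2r/(2r+d)}. \tag{9}$$

## IV. Related Work and Discussion

The flat limit of radial interpolation was introduced by Driscoll and Fornberg [5] and developed in [6]–[9]. The theorems that identify the limit assume that certain matrices of Taylor coefficients are nonsingular, or deduce this from (conditional) positive definiteness. Under such a hypothesis, the conclusion $V_w=\mathcal P_w$ is classical, and (7) is a short consequence of it. The exceptional behavior of Bessel kernels is also known [10]. Expansions in polar coordinates were used for the Gaussian kernel in [11], and Gaussian process regression in the flat limit was studied in [12].

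Theorem 1 allows any pattern of vanishing determinants. To our knowledge, the description (3), the lower bound in (6), and the necessity of (8) are new. The lower bound is the hardest part. Inside a gap of $\mathcal N_\phi$, the limiting space depends on the centers and need not be rotation invariant. We control it by showing that the sum in (5) is exponentially small on $\frac12\mathbb B$.

Mhaskar [13] obtained optimal approximation orders from a smooth activation with nonvanishing derivatives at one point. His construction gives different linear maps to different units. The learning rates for radial networks in [14] concern a nonlinear class. Theorem 3 follows Mhaskar's idea of producing monomials by finite differences, but it may use only translations at one common scale. That restriction creates the obstruction $p(\Delta)\Phi=0$. Optimal rates at a fixed scale are known for particular families, including Gaussian spectral algorithms [15] and certain analytic activations on the sphere [16]. Those results are quantitative in the scale, whereas ours cover every analytic radial kernel.

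Several tools are borrowed. The block structure of Hankel forms is classical [17], [18]. The proof of Corollary 2(3) is the Liouville-type argument of Kolchin [19]. The absence of a logarithm in our upper bounds is due to the oracle inequality of [20].

Two limitations should be noted. As in [1], the upper bounds concern sufficiently small $\delta$ and exact arithmetic, and we give no bound on conditioning. Also, the lower bound for Liouville links concerns random centers and $\delta\to0$. It does not exclude better behavior at other widths.

## V. Examples

The examples below are exact, and no numerical experiments are reported.

### A. Dependence on the Parity of the Dimension

For $\phi(t)=\cosh\sqrt t$, (2) gives $\mu_k=(d/2)_k/(1/2)_k$. If $d$ is odd, this is a polynomial in $k$. It satisfies a linear recurrence, so Theorem 3(1) applies.

If $d$ is even, then $\sum_k\mu_ku^k$ grows like $(1-u)^{-(d+1)/2}$ as $u\uparrow1$, so it is not rational. Since $4t\phi''+2\phi'=\phi$, Corollary 2(3) shows that LSF is minimax optimal.

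Positive definiteness does not prevent failure. For $d=3$, the link $1+\sin\sqrt t/\sqrt t$ is positive, gives a positive-definite kernel, and has no vanishing derivative at $0$. Yet $\Delta(\Delta+1)\Phi=0$.

### B. Arbitrary Gaps

Let $0=\ell_0<1=\ell_1<\ell_2<\cdots$ be arbitrary integers. Put $A_1=z-1$ and $A_i=z^{\ell_i-\ell_{i-1}}$ for $i\ge2$. Define series in $1/z$ by $F_i=1/(A_i-F_{i+1})$, and write $F_1=\sum_k\mu_kz^{-k-1}$.

Every $F_i$ has nonnegative coefficients and is bounded by $1/2$ for $|z|\ge4$. Also, $F_1$ dominates $1/(z-1)$ coefficientwise. Hence $1\le\mu_k\le4^{k+1}$, and (2) defines an entire link satisfying every hypothesis of [1].

The $i$th convergent $P_i/Q_i$ has $\deg Q_i=\ell_i$, and $Q_iF_1-P_i=F_1\cdots F_{i+1}$ has exact order $z^{-\ell_{i+1}}$. By Lemma 2 and induction, $\mathcal N_\phi=\{\ell_i\}$.

For example, take $\ell_{i+1}=\lceil\ell_i^\tau\rceil+1$ with $\tau>1$. Along $m=\lceil\ell_i^{2r+\tau d}\rceil$, the rate in (6) is of order $m^{-2r/(2r+\tau d)}$. At these sample sizes, LSF behaves as though the dimension were $\tau d$. A generic offset restores the minimax rate.

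### C. Kernels That Are Singular at the Origin

Let $\Phi(x)=e^{-\|x\|}$ with $d$ even. If $p$ has degree $L\ge1$, then $p(\Delta)\Phi$ has a nonzero leading singularity of order $\|x\|^{1-2L}$. So Theorem 3(2) applies: with an offset, the Laplace kernel attains the minimax rate for every $r$.

## VI. Conclusion

We have determined which analytic radial kernels allow LSF to dispense with a penalty.

1. The limiting features are read off from the linear complexities of the moments $\Delta^k\Phi(0)$.
2. The learning rate is the best tradeoff available at a normal index, and it is minimax optimal exactly under (8).
3. With shifted centers, an equation $p(\Delta)\Phi=0$ is the only obstruction.

A corresponding classification at a fixed width remains open.

## Appendix A
## Harmonic Expansions and Hankel Forms

We use standard facts on spherical harmonics [21]. Every polynomial is uniquely a sum of terms $\|x\|^{2a}Y(x)$ with $Y\in\mathbb H_j$. For such $Y$, Hobson's formula reads

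$$Y(\partial)\big[F(\|x\|^2)\big]=2^jY(x)F^{(j)}(\|x\|^2). \tag{10}$$

Let $\{Y_{j,i}\}_i$ be a basis of $\mathbb H_j$, orthonormal for the uniform probability on the unit sphere. Put $Z_j(x,y):=\sum_iY_{j,i}(x)Y_{j,i}(y)$. When $d=1$, only $j=0,1$ occur. With $\gamma_{j,a}:=[2^{j+2a}a!\,(d/2)_{j+a}]^{-1}$, the plane-wave expansion is

$$e^{x\cdot\omega}=\sum_{j,a}\gamma_{j,a}\|x\|^{2a}Z_j(x,\omega),\qquad\|\omega\|=1.$$

*Lemma 1:* As a power series in $\delta$,

$$\phi(\delta\|x-y\|^2)=\sum_{j,a,a'}(-1)^j\delta^{j+a+a'}\mu_{j+a+a'}\,\gamma_{j,a}\gamma_{j,a'}\|x\|^{2a}\|y\|^{2a'}Z_j(x,y).$$

*Proof:* Average $e^{(x-y)\cdot\omega}=e^{x\cdot\omega}e^{-y\cdot\omega}$ over the sphere and compare the terms of degree $2k$. This gives

$$\gamma_{0,k}\|x-y\|^{2k}=\sum_{j+a+a'=k}(-1)^j\gamma_{j,a}\gamma_{j,a'}\|x\|^{2a}\|y\|^{2a'}Z_j(x,y).$$

By (2), $\phi^{(k)}(0)/k!=\gamma_{0,k}\mu_k$. ∎

We identify a sequence $(\nu_k)$ with the linear functional $\nu(z^k)=\nu_k$ on univariate polynomials. Its normal indices are defined as in Definition 1. The next lemma is classical [17], [18].

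*Lemma 2:* Let $\ell$ be a normal index of $\nu$, and let $\ell'$ be the next one, with $\ell'=\infty$ if there is none. Let $p$ be the monic polynomial of degree $\ell$ with $\nu(z^kp)=0$ for $k<\ell$. Then $\nu(z^kp)=0$ for $k<\ell'-1$, and $\nu(z^{\ell'-1}p)\ne0$ if $\ell'<\infty$. The linear complexity of $\nu_0,\dots,\nu_t$ is at most $\ell$ if $t<\ell+\ell'-1$, and at least $\ell'$ otherwise.

*Proof:* Let $h-1$ be the first $k$ with $\nu(z^kp)\neq0$, so that $\ell<h\le\infty$. For $\ell<N\le h$, consider the form $(f,g)\mapsto\nu(fg)$ on polynomials of degree less than $N$, in the basis

$$1,\dots,z^{\ell-1},\quad p,\ zp,\ \dots,\ z^{N-\ell-1}p.$$

The two groups are orthogonal, and the first block is nonsingular. The second block has entries $\nu(z^{a+a'}p^2)$. They vanish for $a+a'+\ell<h-1$ and are nonzero for $a+a'+\ell=h-1$. This block has a zero row if $N<h$, and it is nonsingular if $N=h$. Thus $h=\ell'$.

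The recurrence given by $p$ proves the upper bound on the complexity. Now let $t\ge\ell+\ell'-1$, and suppose that a monic $q$ of degree $L<\ell'$ gives a recurrence for $\nu_0,\dots,\nu_t$. Then $\nu(z^{\ell'-1-L}qp)$ is zero by the property of $q$ and nonzero by the property of $p$, a contradiction. ∎

We also use four classical inequalities for $q\in\mathcal P_s$, $s\ge1$. Their constants depend only on $d$.

- **(P1)** The supremum of $|q|$ on $2\mathbb B$ and the sum of the absolute values of the coefficients of $q$ are at most $C^s\|q\|_\infty$. The same bound holds for each $Y_{j,a}$ in the decomposition $q=\sum\|x\|^{2a}Y_{j,a}$, $Y_{j,a}\in\mathbb H_j$. (Take homogeneous parts, then orthogonal projections on the sphere.)
- **(P2)** $\|q\|_\infty\le Cs^C\|q\|_2$.
- **(P3)** If $\|x\|\le3/4$, then $|\partial^\alpha q(x)|\le(4\sqrt d\,s)^{|\alpha|}\|q\|_\infty$. This is V. Markov's bound $|q^{(k)}(0)|\le s^k\max_{[-1,1]}|q|$, applied in each coordinate on a cube centered at $x$.
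- **(P4)** If $q\ne0$ and $\theta$ is uniform on $\mathbb B$, then $\mathrm{Prob}\{|q(\theta)|\le t\|q\|_\infty\}\le4d\,t^{1/s}$ [22].

## Appendix B
## Proof of Theorem 1

Fix $j\le w$ and put $\nu_k=\mu_{j+k}$. Let $0=h_0<h_1<\cdots$ be the normal indices of $\nu$, followed by $\infty$ if there are finitely many. Let $p_i$ be the polynomial of degree $h_i$ from Lemma 2. Define a monic basis by

$$\psi_a(z):=z^{a-h_i}p_i(z),\qquad h_i\le a<h_{i+1},$$

and call this range of $a$ the $i$th block. By Lemma 2, $\nu(\psi_a\psi_{a'})=0$ if $a$ and $a'$ lie in different blocks. Within the $i$th block, this number is zero for $a+a'<h_i+h_{i+1}-1$. It is nonzero on the antidiagonal $a+a'=h_i+h_{i+1}-1$.

The change of basis is unitriangular, so

$$T_x(z):=\sum_{a\le w-j}\gamma_{j,a}\delta^a\|x\|^{2a}z^a=\sum_{a\le w-j}\delta^at_a(x;\delta)\psi_a(z),$$

where $t_a$ is a polynomial in $(x,\delta)$ with $t_a(x;0)=\gamma_{j,a}\|x\|^{2a}$. Up to $\mathcal O(\delta^{w+1})$, the $j$th part of the sum in Lemma 1 equals

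$$(-\delta)^jZ_j(x,y)\,\nu(T_xT_y)=(-1)^jZ_j(x,y)\sum_{a,a'}\delta^{j+a+a'}\nu(\psi_a\psi_{a'})\,t_a(x;\delta)t_{a'}(y;\delta).$$

The $i$th block of this form is $\delta^{j+h_i+h_{i+1}-1}$ times a matrix that is antidiagonal and invertible at $\delta=0$. An infinite block contributes nothing. We absorb the blocks with exponent greater than $w$ into the remainder. By Lemma 2, the remaining indices are exactly $a<L_j(w)$.

Summing over $j$ gives, for $\lambda\in\mathbb R^n$,

$$\sum_{i=1}^n\lambda_i\phi(\delta\|x-\theta_i\|^2)=u(x;\delta)^T\Lambda(\delta)G(\delta)U(\delta)\lambda+\mathcal O(\delta^{w+1}\|\lambda\|). \tag{11}$$

Here the entries of $u(x;\delta)$ are polynomials in $(x,\delta)$ that form a basis of $V_w$ at $\delta=0$. The matrix $\Lambda(\delta)$ is diagonal, with entries $\delta^k$, $0\le k\le w$. The matrix $G(\delta)$ is polynomial in $\delta$, and $G(0)$ is invertible. The columns of $U(\delta)$ are the vectors $u(\theta_i;\delta)$. By analyticity, the remainder estimate holds on $\mathbb B$ for every derivative in $x$.

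In case 1, $G(0)U(0)$ is surjective, so $G(\delta)U(\delta)$ has a bounded right inverse for small $\delta$. For any fixed vector $v$, we can thus solve $\Lambda GU\lambda=v$ with $\|\lambda\|=\mathcal O(\delta^{-w})$. The right side of (11) then tends to $u(x;0)^Tv$.

In case 2, $G(0)U(0)$ is injective, so $\|\Lambda GU\lambda\|\ge c'\delta^w\|\lambda\|$ for small $\delta$, with $c'=c'(\phi,\Theta,w)>0$. The remainder in (11) is therefore negligible, and the $L^2$ norm of the left side is comparable to $\|\Lambda GU\lambda\|$. This proves linear independence. Along a bounded sequence, both $\Lambda GU\lambda$ and $\delta^w\lambda$ are bounded. Pass to a subsequence on which both converge. Then $g_\delta$ converges, with all derivatives, to some $g\in V_w$.

Finally, let $p$ be a monic polynomial of degree $L=L(w-1)$ giving a recurrence for $\mu_0,\dots,\mu_{w-1}$. Then $\Delta^kp(\Delta)\Phi(0)=0$ for $k<w-L$. As $p(\Delta)\Phi$ is radial, there is a constant $A$ with

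$$\delta^Lp(\Delta/\delta)\,\phi(\delta\|x-\theta\|^2)=A\,\delta^w\|x-\theta\|^{2(w-L)}+\mathcal O(\delta^{w+1}).$$

The operator on the left tends to $\Delta^L$. Hence $\Delta^Lg$ lies in the span of the functions $\|x-\theta_i\|^{2(w-L)}$. Each of these is a multiple of $\Delta^L\|x-\theta_i\|^{2w}$, which gives (5). ∎

## Appendix C
## Proofs of the Results in Section III

Let $\mathcal F:=\{f\in\mathrm{Lip}^{(r,c_0)}:\|f\|_\infty\le M/5\}$. For a linear space $H$, put

$$\mathcal A(H):=\sup_{f\in\mathcal F}\inf_{g\in H}\|f-g\|_2.$$

The first lemma is [20, Th. 1], applied to the feature vector.

*Lemma 3:* For every distribution with $|y|\le M$ and every fixed $\Theta$,

$$E\|\pi_Mf_{\mathbf z,\Theta,\delta}-f_\rho\|_\rho^2\le\inf_{g\in\mathcal H_{\Theta,\delta}}\|g-f_\rho\|_\rho^2+\frac{8M^2|\Theta|}{m+1}.$$

Clipping takes the estimator out of the hypothesis space, so a converse needs an argument.

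*Lemma 4:* Let $H=\mathcal H_{\Theta,\delta}$ have dimension $D\ge1$. For $m\ge2$,

$$\mathcal E(m,\Theta,\delta)\ge c\min\{\mathcal A(H)^2+D/m,\ 1/\log m\}.$$

*Proof:* Choose $k=\min\{D,m\}$ points on which $H$ interpolates. Let $\rho_X$ be uniform on them, and let $y=\pm M$ with equal probability, independently of $x$. At a point observed $N\ge1$ times, the estimator is the mean of its labels. By the Cauchy–Schwarz inequality,

$$\mathcal E\ge M^2E[N^{-1}1_{N\ge1}]\ge M^2\,\mathrm{Prob}\{N\ge1\}^2/EN\ge ck/m.$$

This proves the lemma if $m<16(D+1)\log(2D+2)$. For larger $m$, it remains to show that $\mathcal E\ge\mathcal A(H)^2/4$.

Let $f\in\mathcal F$ have uniform distance $\eta>0$ from $H$, so that $\eta\le M/5$. By duality and Carathéodory's theorem, there is a signed measure $\nu$ of total variation one, on $k'\le D+1$ points, that annihilates $H$ and has $\nu(f)=\eta$. Choose it with minimal support.

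The restriction of $H$ to this support is exactly $\nu^\perp$. Otherwise, there would be an annihilator $\nu'\ne0$ on the support with $\sum_i\operatorname{sgn}(\nu_i)\nu'_i=0$. Optimality would force $\nu'(f)=0$, and moving along $\nu'$ would remove a point.

Give the points the masses $p_i=(|\nu_i|+1/k')/2$, and let $y=f(x)$. By Chernoff's bound, with probability at least $1/2$, all empirical frequencies satisfy $\hat p_i\ge p_i/2\ge|\nu_i|/4$. The least-squares residuals $\xi_i$ minimize $\sum\hat p_i\xi_i^2$ subject to $\sum\nu_i\xi_i=\eta$. Hence

$$\xi_i=\eta\,\frac{\nu_i/\hat p_i}{\sum_j\nu_j^2/\hat p_j}.$$

The denominator is at least one, so $|\xi_i|\le4\eta\le4M/5$ and clipping is inactive. On this event, the error is $\sum p_i\xi_i^2\ge\frac12(\sum|\nu_i\xi_i|)^2\ge\eta^2/2$. Since $\eta$ is at least the $L^2$ distance from $f$ to $H$, the claim follows. ∎

*Lemma 5:* Let $W\subset L^2(\mathbb B)$ have dimension at most $D$.

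1. Some $f\in\mathcal F$ is orthogonal to $W$ and has $\|f\|_2\ge c(D+1)^{-r/d}$.
2. Some radial $f\in\mathcal F$, supported in $\frac12\mathbb B$, is orthogonal to $W$ and has $\|f\|_2\ge c(D+1)^{-r}$.
3. If all elements of a space $H$ solve $p(\Delta)g=0$ in $\mathbb B$, where $p\ne0$ has degree $\ell$, then $\mathcal A(H)\ge c(\ell+1)^{-r}$.

*Proof:* Take $2D+2$ smooth bumps with disjoint supports, of width $h$ and height $ch^r$. For part 1, use cubes with $h\asymp(D+1)^{-1/d}$. For part 2, use shells in $1/4\le\|x\|\le1/2$ with $h\asymp(D+1)^{-1}$. For small $c$, every combination with coefficients in $[-1,1]$ belongs to $\mathcal F$. Orthogonality to $W$ imposes at most $D$ linear conditions. An extreme point of the resulting polytope has at least $D+2$ coefficients equal to $\pm1$, which gives both bounds.

For part 3, the average of $g\in H$ over the orthogonal group is a radial solution of the same elliptic equation. It is analytic, and it is determined by the values $\Delta^kg(0)$ with $k<\ell$. These averages span a space of dimension at most $\ell$. A radial function orthogonal to them is orthogonal to $H$, so part 2 applies. ∎

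The next lemma shows that the weights on random points can be recovered from polynomial moments at a cost exponential only in $n^{1/d}$. An extra logarithm in the exponent would not suffice for Corollary 1.

*Lemma 6:* There is $C_1=C_1(d)$ with the following property. Let $S=\lfloor C_1n^{1/d}\rfloor$. With probability at least $1-n^{-2}$, every $\lambda\in\mathbb R^n$ satisfies

$$\max_i|\lambda_i|\le e^{C_1n^{1/d}}\sup\Big\{\Big|\sum_{i=1}^n\lambda_iq(\theta_i)\Big|:q\in\mathcal P_S,\ \|q\|_\infty\le1\Big\}. \tag{12}$$

*Proof:* For $1\le k\le n$, let $s_k\le Ck^{1/d}$ be the least positive integer with $\dim\mathcal P_{s_k}\ge k$. Let $v_k(\theta)$ be a vector of $k$ distinct monomials of degree at most $s_k$. For an index set $I$ of size $k$, let $X_I$ be the square matrix with rows $v_k(\theta_i)$, $i\in I$.

By (P1) and (P4), $E|\langle u,v_k(\theta)\rangle|^{-1/(2s_k)}\le C$ for every unit vector $u$. Now $|\det X_I|$ is the product of the distances of its rows from the span of the preceding rows. Conditioning successively gives

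$$E|\det X_I|^{-1/(2s_k)}\le C^k.$$

Apply Markov's inequality at the level $C^k(en/k)^kn^3$, and take a union bound over $I$ and $k$. Since $k\log(en/k)\ge\log n$, with probability at least $1-n^{-2}$ we have

$$|\det X_I|\ge\exp\{-Cks_k\log(en/k)\}\quad\text{for all }I.$$

All singular values of $X_I$ are at most $k$. Hence fewer than $k/4$ of them are below $e^{-B_k}$, where $B_k:=C'k^{1/d}\log(en/k)$ and $C'$ is large. There is thus a subspace $W_I\subset\mathbb R^I$ of codimension $t<k/4$ with the following property: each unit vector in $W_I$ is the restriction of a polynomial in $\mathcal P_{s_k}$ of supremum norm at most $\sqrt k\,e^{B_k}$.

Order the indices so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Put $\lambda_{n+1}=0$, and let $\eta$ be the supremum in (12). Take $I=\{1,\dots,k\}$. The compression of $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$ to $W_I$ differs from that matrix by rank at most $2t$. Its norm is therefore at least $|\lambda_{2t+1}|\ge|\lambda_{\lceil k/2\rceil}|$.

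Choose unit vectors $u,u'\in W_I$ with $|\sum_{i\le k}\lambda_iu_iu_i'|\ge|\lambda_{\lceil k/2\rceil}|$. The product of their polynomials lies in $\mathcal P_S$ if $C_1$ is large. Testing $\lambda$ against this product gives

$$|\lambda_{\lceil k/2\rceil}|\le ke^{2B_k}\big(\eta+n|\lambda_{k+1}|\big).$$

Iterate along $k_0=n$, $k_{i+1}=\lceil k_i/2\rceil$, until the index on the left is $1$. This yields

$$|\lambda_1|\le\eta\prod_i2n^2e^{2B_{k_i}}.$$

There are $\mathcal O(\log(2n))$ factors, and $\sum_iB_{k_i}\le Cn^{1/d}\sum_i(i+1)2^{-i/d}$. The product is thus at most $e^{Cn^{1/d}}$. ∎

We can now prove that the bias stays large inside a gap.

*Theorem 4:* There is $K=K(d)$ with the following property. Suppose that $\Theta_n$ satisfies (12), and let $\ell$ be the largest normal index not exceeding $Kn^{1/d}$. Then, for all small $\delta$,

$$\mathcal A(\mathcal H_{\Theta_n,\delta})\ge c(\ell+1)^{-r}.$$

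*Proof:* If $\ell\ge n^{1/d}$, use Lemma 5(1). If $\ell$ is the last normal index, then $p(\Delta)\Phi=0$ near $0$ with $\deg p=\ell$, and Lemma 5(3) applies to the operator $p(\Delta/\delta)$.

We may therefore assume that $\ell<n^{1/d}$ and that the next normal index $\ell'>Kn^{1/d}$ is finite. Put $w=\ell+\ell'-1$, so that $L(w-1)=\ell$ and $L(w)=\ell'$. For large $K$, we have $S<\ell'$ and $\ell+S\le w/2$. The constants $C$ below do not depend on $K$.

By (12), $\mathcal P_S$ interpolates on $\Theta_n$, and by (4), so does $V_w$. Let $g\in\mathcal P_{2w}$ be a limit as in Theorem 1(2). Write it as in (5), with $\Delta^\ell g_0=0$. We first bound the coefficients $\lambda_i$.

For $Y\in\mathbb H_j$ and $a+j\le w/2$, (10) gives

$$Y(\partial)\Delta^a\|v\|^{2w}=A_{j,a}\,Y(v)\|v\|^{2(w-a-j)},$$

where

$$A_{j,a}=\prod_{t=0}^{a-1}4(w-t)\Big(w-t-1+\frac d2\Big)\prod_{t=0}^{j-1}2(w-a-t)\ \ge\ w^{2a+j}.$$

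Fix $x$ with $\|x\|\le3/4$. Put $v_i=x-\theta_i$ and $\tilde\lambda_i=\lambda_i\|v_i\|^{2(w-\ell-S)}$. For $j+2k\le S$, take $a=\ell+S-j-k$. Since $a\ge\ell$, the operator $\Delta^a$ annihilates $g_0$. Hence

$$\sum_i\tilde\lambda_i\|v_i\|^{2k}Y(v_i)=A_{j,a}^{-1}\,Y(\partial)\Delta^ag(x).$$

By (P3), the right side is at most $C^{\ell+S}\|g\|_\infty$ times the sum of the absolute values of the coefficients of $Y$. The powers of $w$ cancel.

Given $q\in\mathcal P_S$ with $\|q\|_\infty\le1$, decompose $v\mapsto q(x-v)$ into terms $\|v\|^{2k}Y(v)$. By (P1), we obtain $|\sum_i\tilde\lambda_iq(\theta_i)|\le C^{\ell+S}\|g\|_\infty$. Now (12) gives

$$|\tilde\lambda_i|\le e^{Cn^{1/d}}\|g\|_\infty.$$

For each $i$, apply this at a point $x$ with $\|x\|=3/4$ and $\|x-\theta_i\|=3/4+\|\theta_i\|$. It follows that

$$|\lambda_i|\,(3/4+\|\theta_i\|)^{2w}\le e^{Cn^{1/d}}\|g\|_\infty.$$

On $\frac12\mathbb B$, the distance to $\theta_i$ is at most $\frac67(3/4+\|\theta_i\|)$. Summing over $i$ and using (P2), we get

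$$\sup_{\frac12\mathbb B}|g-g_0|\le e^{Cn^{1/d}}w^C(6/7)^{2w}\|g\|_2\le\tfrac14\|g\|_2. \tag{13}$$

The last inequality holds for large $K$, because $w>Kn^{1/d}-1$.

Take $f$ from Lemma 5(2) with $W=\operatorname{span}\{\|x\|^{2a}:a<\ell\}$. The average of $g_0$ over the orthogonal group lies in $W$, so $f\perp g_0$. By (13), $|\langle f,g\rangle|\le\frac14\|f\|_2\|g\|_2$ for every limit $g$. The compactness in Theorem 1(2) then gives $|\langle f,g\rangle|\le\frac12\|f\|_2\|g\|_2$ for all $g\in\mathcal H_{\Theta_n,\delta}$ once $\delta$ is small. The distance from $f$ to this space is thus at least $\|f\|_2/2\ge c(\ell+1)^{-r}$. ∎

*Proof of Theorem 2:* Bound (7) is trivial for $\ell=0$. For $\ell=\ell_i\ge1$, put $w=\ell_{i-1}+\ell_i-1$. Then $\mathcal P_{\ell-1}\subseteq V_w\subseteq\mathcal P_{4\ell}$ by (4).

By Jackson's theorem [23], $f_\rho$ is within $C\ell^{-r}$ of $\mathcal P_{\ell-1}$ in the uniform norm. The approximating polynomials lie in a bounded subset of a finite-dimensional space. So Theorem 1(1) gives the same order of approximation from $\mathcal H_{\Theta,\delta}$ for small $\delta$, uniformly in $f_\rho$. Lemma 3 yields (7). Taking $n=\dim\mathcal P_{4\ell}$ gives the upper bound in (6).

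For the lower bound, the Borel–Cantelli lemma shows that (12) holds almost surely for all $n\ge n_0$, where $n_0$ does not depend on $\phi$. For $n<n_0$, Lemma 5(1) bounds $\mathcal A(\mathcal H_{\Theta_n,\delta})$ below by a constant. Hence the conclusion of Theorem 4 holds for all $n$, with a constant depending on $n_0$.

Let $\ell$ be as in that theorem. Almost surely, $\mathcal P_{\ell-1}$ interpolates on the first $\min\{n,\dim\mathcal P_{\ell-1}\}$ centers. By (4) and Theorem 1(2), their features are linearly independent for small $\delta$. Since $n\ge(\ell/K)^d$, we obtain $\dim\mathcal H_{\Theta_n,\delta}\ge c\ell^d$. Lemma 4 now gives the lower bound in (6). ∎

*Proof of Corollary 1:* Under (8), some normal index is comparable to $m^{1/(2r+d)}$, and (6) gives the minimax rate. If $\mathcal N_\phi$ is finite, then $R_\phi$ is bounded below.

Suppose instead that $\kappa_i=\ell_{i+1}/\ell_i$ is unbounded. At $m=\lceil(\ell_i\ell_{i+1})^{r+d/2}\rceil$, we have

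$$R_\phi(m)\ge c\min\{\kappa_i^r,\kappa_i^{d/2}\}\,m^{-2r/(2r+d)},$$

so the minimax rate fails. The last assertion follows from the description of the jumps of $L(w)$. ∎

*Proof of Corollary 2:* In case 1, $\mu_{j+k}$ is a fixed nonzero multiple of $(4\zeta)^k(d/2+j)_k\int s^kd\sigma$. Apart from $(4\zeta)^k$, these are proportional to the moments of a product of two independent variables: a Gamma variable, and a variable with law proportional to $\sigma$. This product has infinite support. All Hankel determinants of $(\mu_{j+k})_k$ are therefore nonzero, and $L(w)\ge L_j(w)\ge(w-j)/2$.

In case 2, Bochner's theorem gives $\mu_k=(-1)^k\int\|\xi\|^{2k}d\sigma(\xi)$ with $\sigma\ge0$. If $\sigma$ is carried by finitely many spheres about the origin, then $\phi$ is degenerate. Otherwise, every index is normal.

In case 3, (2) and the closure properties in [24] show that the formal series $F(u)=\sum_k\mu_ku^k$ solves an equation $\mathcal DF=0$. Here $\mathcal D$ is a nonzero linear differential operator of some order $h$ with polynomial coefficients. The series $F$ is not rational, since $\phi$ is not degenerate.

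A shortest recurrence for $\mu_0,\dots,\mu_w$ gives polynomials $P,Q$ of degree at most $L(w)$ with $Q(0)=1$ and $0\ne F-P/Q=\mathcal O(u^{w+1})$. The formal solutions of $\mathcal D$ form a finite-dimensional space, so the nonzero ones vanish to bounded order. Hence $\mathcal D(P/Q)\neq0$ for large $w$. The nonzero polynomial $Q^{h+1}\mathcal D(P/Q)$ has degree at most $(h+1)L(w)+\mathcal O(1)$, and it vanishes to order at least $w+1-h$. Therefore $w\le(h+1)L(w)+\mathcal O(1)$. ∎

*Proof of Theorem 3:* If $p(\Delta)\Phi=0$, then all features solve $p(\Delta/\delta)g=0$ in $\mathbb B$. Lemmas 5(3) and 4 give alternative 1, which excludes alternative 2. Assume from now on that there is no such $p$.

We claim the following for all $b$ outside a countable set and all $s\ge1$:

$$P\in\mathcal P_s\ \text{ and }\ P(\partial)\Phi(be_1+h)=\mathcal O(\|h\|^{3s+1})\quad\Longrightarrow\quad P=0. \tag{14}$$

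First let $d\ge2$, and write $\Delta^a\Phi(x)=\phi_a(\|x\|^2)$. For each $j$, the analytic functions $\phi_0^{(j)},\dots,\phi_s^{(j)}$ are linearly independent. Indeed, a dependence would make $A(\Delta)\Phi$ a polynomial in $\|x\|^2$ of degree less than $j$ for some $A\ne0$, and then $\Delta^jA(\Delta)\Phi=0$. Their Wronskian thus has only countably many zeros. Exclude every $b$ for which $b^2$ is such a zero for some $j$ and $s$.

Let $P$ satisfy the hypothesis of (14). Write $P(\xi)=\sum_{j\le s}\sum_iY_{j,i}(\xi)A_{j,i}(\|\xi\|^2)$. By (10),

$$\Psi(x):=P(\partial)\Phi(x)=\sum_{j,i}2^jY_{j,i}(x)G_{j,i}(\|x\|^2),$$

where $G_{j,i}$ is the combination of the $\phi_a^{(j)}$ whose coefficients are those of $A_{j,i}$.

For $k\le s$, the function $\omega\mapsto\partial_t^k\Psi(t\omega)|_{t=b}$ is a spherical polynomial of degree at most $s$. On each great circle through $e_1$, it is a trigonometric polynomial of degree at most $s$ with a zero of multiplicity at least $2s+1$. It therefore vanishes identically. By orthogonality of the $Y_{j,i}$, each $G_{j,i}$ vanishes at $b^2$ together with its first $s$ derivatives. The Wronskians are nonzero there, so every $A_{j,i}$ is zero. This proves (14) for $d\ge2$.

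For $d=1$, use the Wronskian of $\Phi,\Phi',\dots,\Phi^{(s)}$ on $(0,\infty)$. It is not identically zero, since $P(\partial)\Phi=0$ would imply $P(-\partial)P(\partial)\Phi=0$, which is an equation in $\Delta$. Excluding its zeros gives (14).

By duality, (14) says that the map sending $q\in\mathcal P_{3s}$ to the Taylor polynomial of degree $s$ of $q(\partial)\Phi$ at $be_1$ is onto. So for each $|\alpha|\le s$, there is $q\in\mathcal P_{3s}$ with

$$q(\partial)\Phi(be_1+h)=h^\alpha+\mathcal O(\|h\|^{s+1}).$$

Put $\varepsilon=\sqrt\delta$. Since $\Theta$ is a uniqueness set for $\mathcal P_{4s}$, there are weights $\lambda_i=\mathcal O(\varepsilon^{-3s})$ such that $\sum_i\lambda_iF(-\varepsilon\theta_i)=q(\partial)F(0)$ for all $F\in\mathcal P_{4s}$. Taylor's formula gives, uniformly for $x\in\mathbb B$,

$$\sum_i\lambda_i\Phi\big(be_1+\varepsilon(x-\theta_i)\big)=q(\partial)\Phi(be_1+\varepsilon x)+\mathcal O(\varepsilon^{s+1})=\varepsilon^{|\alpha|}x^\alpha+\mathcal O(\varepsilon^{s+1}).$$

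The left side belongs to $\mathcal H_{\Theta^b,\delta}$. Dividing by $\varepsilon^{|\alpha|}$ shows that every element of $\mathcal P_s$ is a uniform limit from these spaces. Jackson's theorem and Lemma 3 give $\mathcal E(m,\Theta^b,\delta)\le C(s^{-2r}+s^d/m)$ for small $\delta$, which is (9). ∎
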